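\documentclass[11pt]{article}
\usepackage[text={17cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}

\newcommand{\tX}{\mathbb{X}}
\newcommand{\tY}{\mathbb{Y}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\spaceR}{\mathsf{R}}
\newcommand{\Pcol}{\Pi_{\mathrm{col}}}
\newcommand{\Prow}{\Pi_{\mathrm{row}}}
\newcommand{\Pboth}{\Pi_{\mathrm{both}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

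\title{A short proof of the double projection theorem\\
in singular spectrum analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular spectrum analysis (SSA) with projection extracts a component of a time
series by projecting the columns and rows of its trajectory matrix on prescribed
subspaces. A theorem of Golyandina and Shlemov describes the series that the
double projection leaves unchanged: the multiplicities of the characteristic
roots of the two subspaces are added. Both directions of this theorem are derived
here from one identity. Filtering the columns of a trajectory matrix by one
polynomial and its rows by another amounts to filtering the series by their
product. The window lengths for which the theorem is valid are also determined.
\end{abstract}

\section{Introduction}

Singular spectrum analysis (SSA) studies a time series through its trajectory
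matrix, the Hankel matrix formed by the lagged segments of the series; see
\cite{GNZ}. If the form of some component is known beforehand, this component
can be removed from the matrix before the adaptive decomposition is computed.
The standard instance is double centering \cite[Section~1.7.1]{GNZ}, which
removes a linear trend.

Golyandina and Shlemov \cite{GS} replaced centering by projections on general
subspaces. Their main result \cite[Theorem~1]{GS} concerns the case where the
columns are projected on the column space of one series and the rows on the row
space of another. A trajectory matrix is then kept by the double projection if
and only if the multiplicity of each characteristic root of its series is at
most the sum of the multiplicities of this root in the two given series.

The proof in \cite{GS}, which is the only earlier proof known to us, works with
explicit solutions of linear recurrence relations (LRRs). It reduces the problem
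to a single root, splits the monomials of a polynomial in $i+j$ into two groups
\cite[Lemma~2]{GS}, and checks that a sum of two matrices of the resulting forms
is kept \cite[Lemma~1]{GS}. This gives sufficiency. Necessity is deduced from the
statement that the kept trajectory matrices form a space whose dimension is the
sum of the two orders. That statement is not proved there, and, given
sufficiency, it is equivalent to necessity.

\smallskip
We work with the recurrences instead of their solutions. The two subspaces are
the kernels of banded matrices $\bfA$ and $\bfB$, which apply the two LRRs.
Hence a trajectory matrix $\bfX$ is kept exactly when $\bfA\bfX\bfB^\rmT=0$.
Written entry by entry, this equation is the LRR whose characteristic polynomial
is the product of the two given ones. Each step is an equivalence and treats all
the roots together, so the reduction to one root, the two lemmas and the
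dimension statement are all unnecessary.

The ingredients are known. The description of a trajectory space by a banded
matrix belongs to the algebraic theory of Hankel matrices \cite{HR}; see
\cite[Proposition~2.2]{U} and \cite[Proposition~3.1]{GU}. We include its short
proof. The factorization \eqref{eq:res} of the residual is familiar from
low-rank matrix completion \cite{CR}. It is also classical that a Hankel bilinear
form, evaluated at two polynomials, depends only on their product. This fact
underlies the description of tangent spaces to varieties of catalecticant
matrices by products of kernels \cite{IK}, which is the closest relative of our
argument. In time series analysis, the related result is that the tangent space
to the set of series of a given rank is governed by the squared characteristic
polynomial \cite{ZG}; see \cite[Section~3.5]{GU}. Our contribution is to combine
these elementary facts into a direct and complete proof of the theorem of
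\cite{GS}.

\smallskip
Section~\ref{sec:info} fixes the notation and recalls what is needed about LRRs.
Section~\ref{sec:main} proves the theorem and then shows that the size
assumptions in its statement lose nothing. Two examples are given in
Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Necessary information}
\label{sec:info}

\subsection{Trajectory matrices and double projection}

Fix a series length $N$ and a window length $L$, $1\le L\le N$, and put
$K=N-L+1$. The \emph{trajectory matrix} of a real series $\tX=(x_1,\ldots,x_N)$
is the $L\times K$ matrix $\bfX$ with entries $x_{i+j-1}$. Its transpose is the
trajectory matrix of the same series for the window length $K$.

Let $\bfP$ and $\bfQ$ be the matrices of the orthogonal projectors on subspaces
$\calC\subset\spaceR^L$ and $\calR\subset\spaceR^K$. The column and row
projections are $\Pcol(\bfX)=\bfP\bfX$ and $\Prow(\bfX)=\bfX\bfQ$, and the
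\emph{double projection} is $\Pboth=\Pcol+\Prow-\Pcol\circ\Prow$. In other words,
\begin{equation}
\label{eq:res}
\bfX-\Pboth(\bfX)=(\bfI-\bfP)\,\bfX\,(\bfI-\bfQ).
\end{equation}
We say that the series $\tX$ is \emph{kept} if $\Pboth(\bfX)=\bfX$.

\subsection{Linear recurrence relations and trajectory spaces}

Let $f(z)=\sum_{k=0}^r f_kz^k$ be a real polynomial with $f_r=1$ and $f_0\ne0$.
A series $(x_1,\ldots,x_M)$ is \emph{governed by} $f$ if
\begin{equation}
\label{eq:lrr}
\sum_{k=0}^r f_k\,x_{n+k}=0,\qquad 1\le n\le M-r.
\end{equation}
This is the LRR of order $r$ with characteristic polynomial $f$. Denote by
$\bfT_M(f)$ the banded matrix of the linear system \eqref{eq:lrr}, so that
$\ker\bfT_M(f)$ is the set of series of length $M$ governed by $f$. If $M\le r$,
there are no equations and the kernel is $\spaceR^M$. An LRR governing a series
is \emph{minimal} if no LRR of smaller order governs that series.

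A series governed by $f$ can be continued by the LRR to all integer $n$. We use
the textbook form of its general solution; see, e.g., \cite[Theorem~3.1]{GU}. If
$f(z)=\prod_{j=1}^s(z-\mu_j)^{e_j}$ with distinct non-zero complex $\mu_j$, then
a series is governed by $f$ if and only if
\begin{equation}
\label{eq:sol}
x_n=\sum_{j=1}^s p_j(n)\,\mu_j^n
\end{equation}
for some complex polynomials $p_j$ with $\deg p_j<e_j$ (so $p_j=0$ if $e_j=0$).
As in \cite[Section~3.1]{GS}, this is what it means for the series to have the
\emph{characteristic roots $\mu_j$ with multiplicities at most $e_j$}. In the
proof of the theorem, \eqref{eq:sol} serves only to translate this phrase into
\eqref{eq:lrr}.

\begin{lemma}
\label{lem:space}
Let a series $\tY$ of length $N$ have a minimal LRR of order $r\le K$ with
characteristic polynomial $f$. Then the column space of its trajectory matrix
$\bfY$ is $\ker\bfT_L(f)$.
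\end{lemma}

\begin{proof}
The columns of $\bfY$ are segments of $\tY$, so they lie in the kernel. A vector
of the kernel is determined by its first $\min(r,L)$ entries. It is therefore
enough to show that the first $\min(r,L)$ rows of $\bfY$ are linearly independent.

Continue $\tY$ to all integer $n$ by its LRR. A dependence among these rows gives
numbers $g_0,\ldots,g_{r-1}$, not all zero, such that $w_n=\sum_k g_ky_{n+k}$
vanishes for $n=1,\ldots,K$. The sequence $(w_n)$ satisfies the same LRR and has
$K\ge r$ consecutive zeros, so it vanishes identically. After deleting the zero
coefficients at both ends of $(g_0,\ldots,g_{r-1})$ and normalizing, we obtain an
LRR for $\tY$ of order less than $r$, a contradiction.
\end{proof}

In \cite[Section~2.3]{GS}, the order of the minimal LRR is introduced as the rank
of the trajectory matrix. With that convention, the lemma follows from the first
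two sentences of its proof.

\section{Series kept by the double projection}
\label{sec:main}

\subsection{Description by characteristic roots}

For $m=1,2$, let $\tY^{(m)}$ be a series of length $N$ with trajectory matrix
$\bfY^{(m)}$ and a minimal LRR of order $r_m$. Write the two characteristic
polynomials as
\[
a(z)=\sum_{k=0}^{r_1}a_kz^k=\prod_{j=1}^s(z-\mu_j)^{d_j^{(1)}},\qquad
b(z)=\sum_{l=0}^{r_2}b_lz^l=\prod_{j=1}^s(z-\mu_j)^{d_j^{(2)}},
\]
where $\mu_1,\ldots,\mu_s$ are distinct and $d_j^{(m)}\ge0$. Let $\calC$ be the
column space of $\bfY^{(1)}$ and $\calR$ the row space of $\bfY^{(2)}$. We assume
that
\begin{equation}
\label{eq:size}
r_1<L,\quad r_2<K,\qquad r_1\le K,\quad r_2\le L.
\end{equation}
The sizes are left implicit in \cite{GS}. Section~\ref{sec:size} shows that,
apart from a trivial case, the theorem is false without \eqref{eq:size}.

\begin{theorem}[{\cite[Theorem~1]{GS}}]
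\label{th:main}
Let $\tX$ be any series of length $N$. Then $\Pboth(\bfX)=\bfX$ if and only if
$\tX$ is governed by the product $ab$, that is, if and only if $\tX$ has the
characteristic roots $\mu_j$ with multiplicities at most $d_j^{(1)}+d_j^{(2)}$.
\end{theorem}

\begin{proof}
Put $\bfA=\bfT_L(a)$ and $\bfB=\bfT_K(b)$. Lemma~\ref{lem:space}, applied to
$\bfY^{(1)}$ and to $(\bfY^{(2)})^\rmT$, gives $\calC=\ker\bfA$ and
$\calR=\ker\bfB$. Thus $(\bfI-\bfP)\bfM=0$ and $\bfA\bfM=0$ both say that the
columns of a matrix $\bfM$ lie in $\calC$. Likewise, $\bfM(\bfI-\bfQ)=0$ and
$\bfM\bfB^\rmT=0$ both say that the rows of $\bfM$ lie in $\calR$. By
\eqref{eq:res},
\[
\Pboth(\bfX)=\bfX
\iff (\bfI-\bfP)\bfX(\bfI-\bfQ)=0
\iff \bfA\bfX(\bfI-\bfQ)=0
\iff \bfA\bfX\bfB^\rmT=0.
\]
Let $a(z)b(z)=\sum_t c_tz^t$. For $1\le i\le L-r_1$ and $1\le j\le K-r_2$,
\begin{equation}
\label{eq:key}
(\bfA\bfX\bfB^\rmT)_{ij}
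=\sum_{k=0}^{r_1}\sum_{l=0}^{r_2}a_kb_l\,x_{i+j-1+k+l}
=\sum_{t=0}^{r_1+r_2}c_t\,x_{n+t},\qquad n=i+j-1.
\end{equation}
Both index ranges are non-empty, so $n$ takes exactly the values
$1,\ldots,N-r_1-r_2$. Hence $\bfA\bfX\bfB^\rmT=0$ is the LRR \eqref{eq:lrr} for
$\tX$ with $f=ab$.
\end{proof}

The two corollaries of \cite{GS} follow, the second one together with its
converse.

\begin{corollary}
Let $\tY^{(1)}=\tY^{(2)}=\tY$ have a minimal LRR of order less than $\min(L,K)$.
Then the series with terms $x_n=(\alpha n+\beta)y_n$ is kept for all real
$\alpha$ and $\beta$.
\end{corollary}

\begin{proof}
By \eqref{eq:sol}, a root of multiplicity $d\ge1$ in $\tY$ has multiplicity at
most $d+1\le 2d$ in $\tX$, and no new roots appear.
\end{proof}

\begin{corollary}
Let $p<L$ and $q<K$. Let $\calC$ and $\calR$ consist of the polynomial sequences
of degrees less than $p$ and less than $q$, respectively. Then the kept series are
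exactly the polynomial series of degree less than $p+q$.
\end{corollary}

\begin{proof}
Here $\calC=\ker\bfT_L(a)$ and $\calR=\ker\bfT_K(b)$ for $a=(z-1)^p$ and
$b=(z-1)^q$. The proof of Theorem~\ref{th:main} uses only these equalities and
the bounds $\deg a<L$, $\deg b<K$.
\end{proof}

\begin{remark}
\label{rem:min}
Put $r=r_1+r_2$. If $N\ge2r$, the condition of Theorem~\ref{th:main} can also be
stated through the minimal LRR of $\tX$: its characteristic polynomial $f$ must
divide $ab$. Indeed, if $f$ divides $ab$, then $ab$ governs $\tX$. Conversely,
let $ab$ govern $\tX$. Then $\deg f\le r\le N-r$, and Lemma~\ref{lem:space} with
window length $r+1$ shows that $(c_0,\ldots,c_r)$ is orthogonal to
$\ker\bfT_{r+1}(f)$. This vector is therefore a linear combination of the rows of
$\bfT_{r+1}(f)$, which means that $f$ divides $ab$.
\end{remark}

\subsection{Admissible window lengths}
\label{sec:size}

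The proof of the theorem does not depend on this subsection. Here we drop
\eqref{eq:size} and check that it excludes no case of interest.

\begin{proposition}
Let $N>r_1+r_2$. If the kept series are exactly those governed by $ab$, then
\eqref{eq:size} holds.
\end{proposition}

\begin{proof}
Since $L+K-1>r_1+r_2$, we have $L>r_1$ or $K>r_2$. Transposition exchanges the
two cases, so assume that $K>r_2$, and put $\bfB=\bfT_K(b)$. The rows of
$\bfY^{(2)}$ lie in $\ker\bfB$, hence $\bfQ\bfB^\rmT=0$. Multiplying
\eqref{eq:res} by $\bfB^\rmT$ on the right, we get $(\bfI-\bfP)\bfX\bfB^\rmT=0$
for every kept series. In particular, $\calC$ contains the first column of
$\bfX\bfB^\rmT$, whose entries are $w_i=\sum_l b_lx_{i+l}$.

The first $r_1+r_2$ terms of a series governed by $ab$ are arbitrary. As
$b_{r_2}=1$, the first $\min(r_1,L)$ entries $w_i$ are arbitrary too, and so
$\dim\calC\ge\min(r_1,L)$. If $L\le r_1$, then $\calC=\spaceR^L$ and every series
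is kept, although $(0,\ldots,0,1)$ is not governed by $ab$. Therefore $r_1<L$ and
$r_1\le\dim\calC\le K$. Since $L>r_1$, the transposed argument now applies and
gives $r_2\le L$.
\end{proof}

\begin{remark}
In the remaining case $N\le r_1+r_2$, every series of length $N$ is governed by
$ab$. In the setting of \cite{GS}, every series is also kept, so the theorem holds
trivially. Indeed, there $r_m$ is the rank of a trajectory matrix of $\tY^{(m)}$,
whence $2r_m\le N+1$. We have $L\le r_1$ or $K\le r_2$. In the first case
$K\ge N+1-r_1\ge r_1$, and Lemma~\ref{lem:space} gives $\bfP=\bfI$. In the second
case $\bfQ=\bfI$ by symmetry. In both cases the residual \eqref{eq:res} vanishes.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{Double centering}

Let $L,K\ge2$ and let both given series be non-zero constants, so that $a=b=z-1$.
Then $\bfA$ takes differences of adjacent rows and $\bfB^\rmT$ takes differences
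of adjacent columns. In a trajectory matrix each of these operations differences
the series itself, and \eqref{eq:key} reads
\[
(\bfA\bfX\bfB^\rmT)_{ij}=x_n-2x_{n+1}+x_{n+2},\qquad n=i+j-1.
\]
Thus double centering keeps the linear series and no others.

\subsection{Characteristic roots of a short series}

Take $N=5$, $L=K=3$ and $\tY^{(1)}=\tY^{(2)}=(1,2,3,4,5)$. Then $ab=(z-1)^4$, and
$\bfA\bfX\bfB^\rmT$ is the single number $x_1-4x_2+6x_3-4x_4+x_5$. This number is
zero for $\tX=(45,87,165,303,525)$. Hence $\tX$ is kept and consists of the values
of a cubic polynomial. At the same time $x_n=24\cdot2^n-3^n$, so the minimal LRR
of these five terms has the roots $2$ and $3$. Therefore some lower bound on $N$
is needed in Remark~\ref{rem:min}. For short series, the condition on the roots
has to be understood through the representation \eqref{eq:sol}, as it is here and
in the proof in \cite{GS}.

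\section{Conclusion}
\label{sec:concl}

The double projection theorem of \cite{GS} reduces to the identity
\eqref{eq:key}. The condition on the columns contributes one characteristic
polynomial, the condition on the rows contributes the other, and the Hankel
structure multiplies them. This explains why the multiplicities are added, and it
gives necessity and sufficiency at once, for arbitrary roots. When $N>r_1+r_2$,
the argument covers exactly those window lengths for which the theorem is true.

\end{document}
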